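# A Two-Point Proof of the Minimax Risk for Target-Population Treatment Effects under Heterogeneous Privacy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning a multisite randomized trial under site-specific privacy constraints requires knowing the best accuracy that each enrollment allocation permits. The main theorem of Anonymous (2027) identifies this accuracy, within constants, over all interactive public-transcript protocols. Its lower bound relies on a matrix contraction theorem for Fisher information and on the van Trees inequality. We give an elementary proof that uses neither. The proof compares two opposite parameters in Hellinger distance. Concavity of the square root handles one record, the triangle inequality handles one site, and the inequality $1-\prod_s x_s\le\sum_s(1-x_s)$ combines the sites. The vector that defines the two parameters also defines the matching estimator. We recover the full theorem with an absolute lower-bound constant of $4/27$ and an upper-bound constant that is uniform over all privacy levels.

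## 1 Introduction

A multisite trial is often meant to estimate an average treatment effect (ATE) in a population that no single site represents. When every site must protect its participants, the value of a recruit depends on the site's covariates, sample size, and privacy level. Anonymous (2027) combine these inputs into a criterion $\psi_r$. Their main result, Theorem 2, states that $\psi_r$ equals the minimax mean squared error within constants. Their design methods rest on this equivalence.

The difficult half is the lower bound, because sites may reuse their data over many adaptive rounds. The existing proof verifies regularity of the transcript likelihood and invokes the matrix information contraction of Cai & Li (2026). It then bounds the local Fisher matrices over the parameter ball and applies the van Trees inequality with a squared-cosine prior.

For a scalar target, one would expect two hypotheses to suffice. Consider an **example** with $S$ sites, each holding $n$ independent signs under $\rho$-zero-concentrated differential privacy (zCDP). The signs have common mean $u>0$ or $-u$, and the desired privacy bound on the divergence between the transcripts has order $S\rho n^2u^2$. Two difficulties arise. First, coupling the datasets and applying group privacy gives $\rho\{n^2u^2+nu(1-u)\}$ at one site, which is too large when $nu\ll1$. Second, a triangle inequality across sites produces $S^2$ in place of $S$. This raises our question:

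> *Can a direct comparison of two parameters give the minimax risk for every allocation and every interactive private protocol?*

We show that it can. Hellinger distance removes the first difficulty because it is a metric and scales with the bias of a single sign. Its square removes the second because independent sites remain independent given the public transcript.

Our **contributions** are: (1) a self-contained Hellinger bound for interactive private transcripts, which uses no derivatives or likelihood regularity; (2) a short derivation of the minimax theorem from this bound, with constants free of the positivity margin and uniform in the privacy levels.

## 2 Related work

**Minimax risk under privacy.** The model, the criterion, and the Gaussian estimator are due to Anonymous (2027). Our upper bound is their construction with the optimal weights written out, which avoids their minimum-energy identity. Their lower bound builds on Cai & Li (2026) and Gill & Levit (1995). We use the two-point method of Le Cam (1973), whose role for linear functionals is classical (Donoho & Liu, 1991). Private versions include Barber & Duchi (2014) and Lalanne et al. (2023) for a single curator, and Ng et al. (2026) in a federated setting. Our one-record step is a Hellinger analogue of the contraction inequalities of Duchi et al. (2018). Changing records one at a time is the usual hybrid argument behind group privacy.

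**Hellinger distance for interactive protocols.** The product structure of transcripts, and its use with Hellinger distance, come from communication complexity (Bar-Yossef et al., 2004; Jayram, 2009). The closest precedent for our step across sites is Lemma 2 of Braverman et al. (2016). Using Jayram's theorem, it bounds the effect of changing all players by a constant times the sum of the effects of changing one. Duchi & Rogers (2019), Joseph et al. (2019), and Asi et al. (2026) apply this line of work to interactive local privacy and noisy aggregation. We follow the same plan but randomize the hypotheses at the other sites, in the spirit of the cube inequality of Enflo (1969). The required inequality then holds with constant one by a pointwise calculation.

## 3 Problem setup

We work in the setting of Anonymous (2027). Site $s\in[S]$ enrolls $N_s\in\mathbb N_0$ participants, and the allocation $N$ is fixed before any data are seen.

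**Causal model and target population.** All records $(X,A,Y)$ are independent. At site $s$, the covariate $X\in\mathbb R^d$ has law $Q_s$, the treatment $A\in\{0,1\}$ is an independent fair coin, and

$$Y\mid X,A\sim\operatorname{Bernoulli}\left(\frac{1+(2A-1)X^\top\theta}{2}\right).$$

Put $H_s=\mathbb E_{Q_s}XX^\top$, and let $\mathcal U$ be the span of the ranges of these matrices. The target ATE is $w^\top\theta$ for a known $w\in\mathcal U$. The parameter lies in $\Theta(r)=\{\theta\in\mathcal U:\|\theta\|\le r\}$, where $r>0$. On this ball, $|x^\top\theta|\le1-\eta$ throughout the covariate supports, for some $\eta\in(0,1)$.

Given $(X,A)$, the outcome is equivalent to the sign $\xi=(2A-1)(2Y-1)$, which satisfies

$$\mathbb E_\theta[\xi\mid X,A]=X^\top\theta. \tag{1}$$

**Privacy and protocols.** The sites and a coordinator exchange public messages over an almost surely finite number of adaptive rounds. A site may use its own data, its independent private randomness, and all earlier messages. The coordinator has no data. Let $G$ be the complete transcript. A protocol is admissible if, for every $s$ and any two full datasets that differ in one record at site $s$, the laws $P,P'$ of $G$ obey

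$$D_\lambda(P\|P')\le\lambda\rho_s\qquad\text{for all }\lambda>1. \tag{2}$$

Here $D_\lambda$ is Rényi divergence, so (2) is $\rho_s$-zCDP (Bun & Steinke, 2016). Appendix A records the formal conventions.

**Feasible designs and risk.** Given costs $c_s>0$ and a budget $B$, an allocation is feasible if $\sum_sc_sN_s\le B$. Define

$$R_N^\star=\inf_{\Pi,\widehat\tau}\ \sup_{\theta\in\Theta(r)}\mathbb E_{\theta,\Pi}\{\widehat\tau(G)-w^\top\theta\}^2,\qquad \mathfrak R^\star_{B,r}(w)=\min_{N\text{ feasible}}R_N^\star,$$

where $\Pi$ ranges over admissible protocols.

## 4 Statistical characterization

### 4.1 Private information

For laws with densities $p,p'$, define the Hellinger distance $h$ by

$$h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2=1-\int\sqrt{pp'}.$$

**Theorem 1 (Hellinger bound for private transcripts).** *Fix an admissible protocol, all covariates and treatments, and numbers $u_{si}\in[-1,1]$. Let $P_\pm$ be the law of $G$ when the signs $\xi_{si}$ are independent with means $\pm u_{si}$. Then*

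$$h^2(P_+,P_-)\le\sum_s\min\Big\{1,\frac{\rho_sN_s}{2}\Big\}\sum_{i=1}^{N_s}u_{si}^2. \tag{3}$$

The first entry of the minimum comes from sampling and the second from privacy. Appendix B.1 proves the bound for one record, then one site, then all sites.

### 4.2 Minimax target-ATE risk

Put $\kappa_s=e^{2\rho_s}-1$, $\alpha_s=\min\{N_s,\kappa_sN_s^2\}$, and $M=\sum_s\alpha_sH_s$. The design criterion is

$$\psi_r(N;w)=w^\top(M+r^{-2}I)^{-1}w,\qquad \Psi^{\rm int}_{B,r}(w)=\min_{N\text{ feasible}}\psi_r(N;w).$$

Since $\mathcal U$ contains $w$ and is invariant under $M$, inverting on $\mathcal U$ gives the same value.

**Theorem 2 (Finite-radius minimax characterization).** *For every integer allocation,*

$$R_N^\star\ge\frac4{27}\,\psi_r(N;w). \tag{4}$$

*If also $\|H_s^{\dagger/2}X\|\le L$ almost surely and $0<\rho_s\le\bar\rho$ at every site, then*

$$R_N^\star\le C\,\psi_r(N;w),\qquad C=1+L^2\min\{6,\,4e^{2\bar\rho}\}, \tag{5}$$

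*and hence $\frac4{27}\Psi^{\rm int}_{B,r}(w)\le\mathfrak R^\star_{B,r}(w)\le C\,\Psi^{\rm int}_{B,r}(w)$.*

Theorem 2 of Anonymous (2027) asserts $C_-^{-1}\psi_r\le R_N^\star\le C_+\psi_r$, with $C_-=\max\{[\eta(2-\eta)]^{-1},\pi^2\}$ and $C_+=1+4L^2e^{2\bar\rho}$. It follows in full because $27/4<\pi^2\le C_-$ and $C\le C_+$.

Both bounds come from the vector $q=(M+r^{-2}I)^{-1}w\in\mathcal U$. Writing $\psi=\psi_r(N;w)$, we have

$$w=Mq+r^{-2}q,\qquad \psi=w^\top q=q^\top Mq+r^{-2}\|q\|^2. \tag{6}$$

The lower bound compares the parameters $\pm q/\sqrt{3\psi}$. The two terms of $\psi$ respectively keep the transcripts close and keep the parameters in $\Theta(r)$. The upper bound releases noisy site averages of $\xi\,q^\top X$, and the same two terms bound the variance and the squared bias. Appendix B.2 gives both calculations.

## 5 Conclusion

The minimax risk of private target-ATE estimation is determined, within constants, by one pair of opposite parameters that does not depend on the protocol. The lower bound uses privacy only through $h^2\le\rho_s/2$ when a single outcome is flipped. It therefore remains valid when covariates and treatments are public, and when (2) is weakened to $\mathrm{KL}(P\|P')\le\rho_s$.

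**Limitations and future work.** Our argument is for a scalar target. It does not recover the trace constraints of Cai & Li (2026), which give the dimension dependence in vector estimation. We do not revisit the separate results of Anonymous (2027) on computing an optimal allocation, and we do not claim that $4/27$ is the best constant.

## AI Use Statement

An AI model developed the proofs and wrote this paper.

## A Complete assumptions and elementary inequalities

**Protocol conventions.** Messages and private states are generated by $\theta$-independent kernels on standard Borel spaces. Each such kernel is a measurable function of its inputs and an independent uniform variable, so every party may draw all its randomness in advance as one seed. By inserting empty messages, we let the parties speak in a fixed cyclic order. Each message is then a function of the earlier messages and of the speaker's own data and seed. Private states can be recomputed from these same quantities.

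The decision to stop is part of the transcript, and the protocol stops almost surely on each dataset. For Theorem 2, stopping almost surely under the model is enough, because every sign pattern has positive probability given the covariates and treatments. Any randomness used by the estimator can be appended to $G$.

**Mixtures.** For finite probability vectors $(a_j),(b_j)$ and densities $p_j,p_j'$, pointwise Cauchy–Schwarz gives

$$1-h^2\Big(\sum_ja_jp_j,\sum_jb_jp_j'\Big)\ge\sum_j\sqrt{a_jb_j}\,\{1-h^2(p_j,p_j')\}. \tag{7}$$

The case $a=b$ is convexity of $h^2$, and the case $p_j=p_j'$ is data processing.

**Privacy.** From $-\log x\ge1-x$ we get $\mathrm{KL}(p\|p')=-2\int p\log\sqrt{p'/p}\ge2h^2(p,p')$. Jensen's inequality gives $\mathrm{KL}\le D_\lambda$ for $\lambda>1$. Letting $\lambda\downarrow1$ in (2) therefore yields

$$h^2(P,P')\le\rho_s/2. \tag{8}$$

**Products.** For $x_j\in[0,1]$, the union bound gives

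$$1-\prod_jx_j\le\sum_j(1-x_j). \tag{9}$$

## B Proofs of the information and risk results

### B.1 Theorem 1: one record, one site, all sites

**One record.** Let $\xi_{si}$ have mean $u$ or $-u$. Let all other signs have any fixed joint law, independent of $\xi_{si}$. Write $f$ and $g$ for the transcript densities, with respect to a common measure, when $\xi_{si}$ is set to $+1$ and $-1$. Averaging (8) over the other signs by convexity gives $h^2(f,g)\le\rho_s/2$.

The transcript densities under the two means are $p_\pm=\frac{1\pm u}2f+\frac{1\mp u}2g$. They satisfy

$$|p_+-p_-|=|u|\,|f-g|,\qquad \sqrt{p_+}+\sqrt{p_-}\ge\sqrt f+\sqrt g,$$

where the inequality is concavity of the square root. Dividing gives $|\sqrt{p_+}-\sqrt{p_-}|\le|u|\,|\sqrt f-\sqrt g|$, which also holds where $f=g=0$. Hence

$$h(p_+,p_-)\le|u|\sqrt{\rho_s/2}. \tag{10}$$

**One site.** Draw independent fair signs $\sigma_1,\dots,\sigma_S$. Given them, draw the $\xi_{si}$ independently with means $\sigma_su_{si}$ and run the protocol. Let $P_{s,\pm}$ be the law of $G$ given $\sigma_s=\pm1$.

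We pass from $P_{s,+}$ to $P_{s,-}$ by reversing the $N_s$ means at site $s$ one at a time. The triangle inequality, (10), and Cauchy–Schwarz give

$$h^2(P_{s,+},P_{s,-})\le\frac{\rho_s}2\Big(\sum_i|u_{si}|\Big)^2\le\frac{\rho_sN_s}2\sum_iu_{si}^2. \tag{11}$$

Both laws arise by sending $(\xi_{si})_i$ through the same channel. Data processing and (9) therefore also give

$$h^2(P_{s,+},P_{s,-})\le1-\prod_i\sqrt{1-u_{si}^2}\le\sum_iu_{si}^2. \tag{12}$$

**All sites.** The signs $\sigma_s$ remain independent given $G$. To see this, let $W_s$ consist of $\sigma_s$ and the data and seed of site $s$, and let $W_0$ be the coordinator's seed. Initially $W_0,\dots,W_S$ are independent. Given the earlier messages, the next message is a function of a single $W_j$. Conditioning a product law on a function of one coordinate changes only that factor. By induction, the $W_j$ are independent given the first $t$ messages, for every $t$. On the event that the protocol stops at message $t$, this is the same as conditioning on $G$, which proves the claim.

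Put $m_s=\mathbb E[\sigma_s\mid G]$, and let $\mu$ be the law of $G$. By Bayes' rule, $P_{s,\pm}$ has $\mu$-density $1\pm m_s$. The law $P_\pm$ is that of $G$ given $\sigma_1=\dots=\sigma_S=\pm1$, so by conditional independence it has $\mu$-density $\prod_s(1\pm m_s)$. Thus (9) gives

$$h^2(P_+,P_-)=\int\Big(1-\prod_s\sqrt{1-m_s^2}\Big)d\mu\le\sum_s\int\Big(1-\sqrt{1-m_s^2}\Big)d\mu=\sum_sh^2(P_{s,+},P_{s,-}).$$

Using the smaller of (11) and (12) at each site proves (3). □

### B.2 Theorem 2: lower and upper bounds

If $w=0$, then $R_N^\star=\psi=0$. Assume $w\ne0$, so that $\psi>0$.

**Lower bound.** Set $\theta=q/\sqrt{3\psi}$ and $\tau=w^\top\theta=\sqrt{\psi/3}$. By (6), $\pm\theta\in\Theta(r)$ and $\theta^\top M\theta\le1/3$.

Fix an admissible protocol and an estimator with worst-case risk $R<\infty$. Condition on the array $Z$ of all covariates and treatments, whose law does not depend on the parameter. By (1), the transcript laws at $\pm\theta$ are the laws $P_\pm$ of Theorem 1 with $u_{si}=X_{si}^\top\theta$. Let $p_\pm$ be their densities and $R_\pm(Z)$ the conditional risks.

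Multiply $2\tau\le|\widehat\tau-\tau|+|\widehat\tau+\tau|$ by $\sqrt{p_+p_-}$ and integrate. Cauchy–Schwarz gives

$$2\tau\{1-h^2(P_+,P_-)\}\le\sqrt{R_+(Z)}+\sqrt{R_-(Z)}.$$

Insert (3) and average over $Z$. The right side has mean at most $2\sqrt R$ by Jensen's inequality. Since $\rho_s/2\le\kappa_s$, the bound in (3) has mean

$$\sum_s\min\{N_s,\rho_sN_s^2/2\}\,\theta^\top H_s\theta\le\theta^\top M\theta\le\frac13.$$

Therefore $\sqrt R\ge2\tau/3$, that is, $R\ge4\psi/27$. This proves (4).

**Upper bound.** Let $v_s=(q^\top H_sq)^{1/2}$. Omit sites with $N_s=0$ or $v_s=0$, for which $\alpha_sH_sq=0$. Each remaining site releases

$$T_s=\frac1{N_s}\sum_{i=1}^{N_s}\operatorname{clip}_{[-Lv_s,Lv_s]}(\xi_{si}\,q^\top X_{si})+\zeta_s,\qquad\zeta_s\sim\mathcal N\Big(0,\frac{2L^2v_s^2}{\rho_sN_s^2}\Big),$$

with independent noises, where clip is projection onto the interval. The estimate is $\widehat\tau=\sum_s\alpha_sT_s$.

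Replacing a record at site $s$ shifts only $T_s$, by at most $2Lv_s/N_s$. Two Gaussians with variance $V$ and means $\Delta$ apart have $D_\lambda=\lambda\Delta^2/(2V)$ (Bun & Steinke, 2016), so (2) holds.

Almost surely $X\in\operatorname{range}(H_s)$ at site $s$, and thus $|q^\top X|=|(H_s^{1/2}q)^\top H_s^{\dagger/2}X|\le Lv_s$. Clipping is therefore inactive under the model. For any $\theta\in\Theta(r)$, (1) and (6) give

$$\mathbb E_\theta\widehat\tau=q^\top M\theta=w^\top\theta-r^{-2}q^\top\theta,$$

so the squared bias is at most $r^{-2}\|q\|^2$.

Each $\xi_{si}q^\top X_{si}$ has second moment $v_s^2$. Also $\alpha_s/N_s\le1$, and $\alpha_s/N_s^2\le\min\{1,\kappa_s\}$ because $N_s\ge1$. Hence

$$\operatorname{Var}_\theta\widehat\tau\le\sum_s\alpha_s^2v_s^2\Big(\frac1{N_s}+\frac{2L^2}{\rho_sN_s^2}\Big)\le\sum_s\alpha_sv_s^2\Big(1+\frac{2L^2\min\{1,\kappa_s\}}{\rho_s}\Big)\le C\,q^\top Mq.$$

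The last step uses $\kappa_s\le2\rho_se^{2\bar\rho}$ and $\min\{1,\kappa_s\}\le\log_2(1+\kappa_s)\le3\rho_s$. Adding the squared bias and applying (6) proves (5). Minimizing (4) and (5) over feasible $N$ gives the design-level statement. □
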